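\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{proofsketch}{Proof sketch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wd}{\mathsf{W}_2}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\begin{document}

\title{Feature Rank Controls Channel-Induced Degradation in Edge Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In edge inference, a neural network (NN) is split across a wireless link whose realization differs from the one seen in training. He, Yu and Zhu bounded the resulting wireless generalization error by a PAC-Bayesian term plus a channel term of order $\sqrt{I+D}$. Here $I$ is the information that the weights carry about the training channel, and $D$ is the divergence between the training and inference channel laws. In this paper, we show that only a fraction of $I+D$ affects inference. For every fading matrix with independent sub-Gaussian entries, discrete laws included, the part of $I+D$ due to fading can be multiplied by $O(\rho(1+\rho)/r)$, where $\rho$ is the signal-to-noise ratio (SNR) and $r$ is the effective rank of the transmitted features. For $d$-dimensional white features at bounded SNR, this divides the fading penalty by a factor of order $\sqrt d$. We prove that the multiplier is optimal up to a universal constant for all $\rho$ and $r$ at which it is below one, including its quadratic growth in $\rho$. For Gaussian channels with arbitrary correlation, we identify the exact multiplier. We also remove $I$ from the PAC-Bayesian term.
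\end{abstract}

\section{Introduction}
An edge inference system runs the first layers of a neural network (NN) on a device, sends the resulting features over a wireless link, and completes the computation at a server \cite{edge-inference}. Such networks are usually trained through a simulated channel \cite{DeepJSCC,edge-IB}. Performance can then degrade for two reasons: the simulated statistics may be wrong, and the weights may adapt to the simulated realization.

He, Yu and Zhu \cite{source} analyzed both effects by treating the channel as an extra NN layer with a random $d\times d$ matrix and a random bias. Their main theorem bounds the degradation in terms of the mutual information between the weights and this layer, plus the KL divergence between its training and inference laws. The same sum appears in bounds for learning under distribution shift \cite{transfer,mismatch}. It measures the entire channel, which has $d^2+d$ coordinates. A forward pass, however, observes only $d$ linear combinations of them, and different inputs observe different combinations.

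Several lines of work bear on this observation. Generalization bounds improve when information is measured per sample \cite{individual} or on network outputs \cite{fCMI}, and strong data processing inequalities account for noise in layers or updates \cite{DNN-SDPI,noisy-iterative}. Applied to each input separately, such an inequality captures the effect of noise but not the diversity of the inputs. Diversity is captured by the entropic Brascamp--Lieb inequality \cite{CC,BCLM}, which we use for Gaussian channels. Related entropy inequalities are known under curvature conditions \cite{curvature} and, most recently, for strongly log-concave measures \cite{AL}. General fading laws need not be log-concave or even have a density. Gaussian smoothing gives a sub-Gaussian law a transport inequality if the smoothing is strong enough \cite{mixtures}, but this can fail for weak smoothing \cite{BJPR}, which corresponds to high signal-to-noise ratio (SNR).

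We prove a contraction inequality for all independent sub-Gaussian fading laws at every SNR. Its proof reuses one noise vector to smooth every column of the fading matrix in turn. The resulting PAC-Bayesian bound is never larger than that of \cite{source}, and its fading penalty decreases with the effective rank of the features. We then give the exact coefficient for Gaussian channels and the corresponding training objective. Finally, we construct edge systems that attain the new channel terms. To our knowledge, the contraction inequality, the rank-dependent bounds and their converses are new.

\section{Problem Formulation}
\label{sec:formulation}
We work in the model of \cite{source}. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and logarithms are natural. A variable $X$ is $s$-sub-Gaussian if $\E e^{\lambda(X-\E X)}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$.

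\subsection{System Model and Augmented Network}
The training set $S=(Z_1,\dots,Z_n)$, $n\ge2$, is drawn i.i.d.\ from $P_Z$. Given base weights $\tw$ and a sample $z$ with input $x$, the transmitter computes a feature $f_{\tw}(x)\in\R^d$. The channel is an additional layer with weights $W^{(l_0)}=(M,B)$, where $M\in\R^{d\times d}$ is the fading matrix and $B\in\R^d$ is the noise. The receiver observes $Y=Mf_{\tw}(x)+B$. The loss of the augmented NN with weights $w=(\tw,M,B)$ therefore has the form
\begin{equation}
\label{eq:loss}
l(w,z)=\ell\big(\tw,\,Mf_{\tw}(x)+B,\,z\big)\ge0 .
\end{equation}
The maps $f$ and $\ell$ are arbitrary measurable functions. We write $f_i$ for the feature of the $i$-th training sample.

\subsection{Probabilistic Framework and Wireless Generalization Error}
In training, $W^{(l_0)}$ is drawn from an artificial channel law $P_{art}$, and the algorithm draws $\tW$ from $P_{\tW|W^{(l_0)}S}$. This defines the law $P_{W|S}$ of $W=(\tW,W^{(l_0)})$. In inference, the base weights are kept and the channel is redrawn from the physical law $P_{ch}$, so that $P_{W'|S}=P_{\tW|S}\otimes P_{ch}$. With $L(w)=\E_{P_Z}l(w,Z)$ and $\hat L(w,S)=\frac1n\sum_il(w,Z_i)$, the wireless generalization error is
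\begin{equation}
\Delta\coloneqq\E_{P_{W'|S}}[L(W')]-\E_{P_{W|S}}[\hat L(W,S)].
\end{equation}
We keep the hypothesis on the loss used in \cite{source}.

\begin{assumption}
\label{as:loss}
The loss is $\sigma$-sub-Gaussian under $P_Z$ for every $w$, and $\sigma_0$-sub-Gaussian under $P_{W'|S}$ for every $z$.
\end{assumption}

Let $I_S$ be the mutual information between $\tW$ and $W^{(l_0)}$ under $P_{W|S}$. Let $Q_{\tW}$ be a data-independent prior and put $D_S=D(P_{\tW|S}\|Q_{\tW})$. Since $\E_{P_{art}}D(P_{\tW|W^{(l_0)}S}\|Q_{\tW})=I_S+D_S$, Theorem~1 of \cite{source} states that, with probability at least $1-\epsilon$,
\begin{equation}
\label{eq:old}
\begin{split}
\Delta\le{}&\sqrt{2\sigma_0^2\big(I_S+D(P_{art}\|P_{ch})\big)}\\
&+\sqrt{\frac{2\sigma^2}{n-1}\Big(I_S+D_S+\log\frac{\sqrt n}{\epsilon}\Big)} .
\end{split}
\end{equation}
We assume $I_S+D(P_{art}\|P_{ch})<\infty$, as \eqref{eq:old} is otherwise vacuous.

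Fix $S$, and let $P_{\tw}$ be the law of the training channel given $\tW=\tw$. Define
\[
\Gamma\coloneqq D(P_{\tw}\|P_{ch})=\Gamma_M+\Gamma_B ,
\]
where $\Gamma_M$ is the divergence between the two laws of $M$, and $\Gamma_B$ is the conditional divergence of $B$ given $M$. These are functions of $\tw$, and expectations of such functions are taken under $P_{\tW|S}$. By the chain rule,
\[
\E\Gamma=I_S+D(P_{art}\|P_{ch}).
\]
We say that the noise is \emph{fresh} if $M$ and $B$ are independent under $P_{ch}$ and $\Gamma_B=0$. This is the case when each forward pass in training uses a new noise vector with the correct law. The weights may still depend on $M$, and the fading law may still be mismatched.

For a channel law $P$, let $P^f$ be the law of $Mf+B$. The part of $\Gamma$ that is visible at the receiver is
\begin{equation}
J\coloneqq\avg D\big(P_{\tw}^{f_i}\,\big\|\,P_{ch}^{f_i}\big).
\end{equation}

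\section{Main Results}
\label{sec:main}
We first treat general fading laws and then obtain exact constants for Gaussian channels. The proofs are in Appendices~\ref{apx:main}--\ref{apx:cor}.

\begin{assumption}
\label{as:channel}
Under $P_{ch}$, the entries of $M$ are independent and $\sigma_m$-sub-Gaussian, and $B\sim\mathcal N(0,\sigma_b^2\mathbf I_d)$ is independent of $M$, where $\sigma_m,\sigma_b>0$.
\end{assumption}

The entries may have different laws and arbitrary means. Gaussian, Rayleigh, Rician and Nakagami gains qualify, as do all bounded gains, such as quantized or on--off ones. No structure is imposed on $P_{art}$ or on the algorithm. Put
\begin{equation}
a_i\coloneqq\frac{\sigma_m}{\sigma_b}f_i,\qquad
\theta\coloneqq\Big\|\avg(1+|a_i|^2)\,a_ia_i^\top\Big\| .
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:loss}, for every data-independent prior $Q_{\tW}$, with probability at least $1-\epsilon$ over $S$,
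\begin{equation}
\label{eq:main}
\Delta\le\sqrt{2\sigma_0^2\,\E J}+\mathcal G,
\end{equation}
where
\[
\mathcal G\coloneqq\sqrt{\frac{2\sigma^2}{n-1}\Big(D_S+\log\frac{\sqrt n}{\epsilon}\Big)} .
\]
For every channel, $J\le\Gamma$. Under Assumption~\ref{as:channel}, moreover,
\begin{equation}
\label{eq:contraction}
J\le C\theta\,\Gamma_M+4\Gamma_B ,
\end{equation}
where $C$ is a universal constant. One may take $C=2\cdot10^4$.
\end{theorem}

\begin{proofsketch}
Adding and subtracting $\E_{P_{W'|S}}[\hat L(W',S)]$ separates a standard generalization gap from a change of channel on the training set. By \eqref{eq:loss}, the latter is controlled by $J$. To prove \eqref{eq:contraction}, we exchange the columns of $M$ one at a time between their training and inference laws. Each exchange borrows part of the noise, transports the smoothed column, and returns a vector that is again exactly Gaussian. The accumulated transport error consists of a martingale, a drift that is linear in $f_i$, and a second-order drift. A reserved half of the noise converts this error into a divergence, and averaging over $i$ gives $\theta$.
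\end{proofsketch}

\begin{remark}
Neither term of \eqref{eq:main} exceeds its counterpart in \eqref{eq:old}, and the second is strictly smaller when $I_S>0$ and $D_S<\infty$. That part of the theorem is elementary. The main gain comes from \eqref{eq:contraction}. Say that the features have SNR at most $\rho$ and effective rank at least $r$ if
\begin{equation}
\label{eq:rank}
\max_i|a_i|^2\le\rho,\qquad\Big\|\avg a_ia_i^\top\Big\|\le\frac\rho r .
\end{equation}
White features of constant power have $r=d$. If \eqref{eq:rank} holds for almost every $\tw$ and the noise is fresh, the channel term of \eqref{eq:main} is at most
\begin{equation}
\label{eq:headline}
\sqrt{2\sigma_0^2\min\Big\{1,\frac{C\rho(1+\rho)}{r}\Big\}\big(I_S+D(P_{art}\|P_{ch})\big)} .
\end{equation}
For fixed $\sigma_0$ and $\rho$, this vanishes as $r\to\infty$ whenever $I_S+D(P_{art}\|P_{ch})=o(r)$. The channel term of \eqref{eq:old} vanishes only if that sum is $o(1)$.
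\end{remark}

\begin{remark}
The hypotheses of \eqref{eq:contraction} cannot simply be dropped. Take $|a_i|^2=\rho$ for all $i$.
\begin{itemize}
\item \emph{Independence.} If $M=h\mathbf I_d$ with a Gaussian scalar $h$, shifting the mean of $h$ gives $J=\rho\Gamma_M/(1+\rho)$ for every $r$.
\item \emph{Tails.} Let the entries be i.i.d.\ with density $e^{-|x|}/2$, and let all feature coordinates be $\pm d^{-1/2}$. Shifting one entry by $u>0$ gives $\Gamma_M\le u$. Lemma~\ref{lem:DV} with a linear test function gives $J\ge\lambda u-O(1)$ as $u\to\infty$, for each $\lambda\in(0,1)$. Hence $J/\Gamma_M\to1$, even for white features.
\end{itemize}
Nor can the coefficient of $\Gamma_B$ decay with $r$. For i.i.d.\ Gaussian fading, shifting the mean of $B$ gives $J=\Gamma_B/(1+\rho)$.
\end{remark}

We have not optimized $C$, so \eqref{eq:contraction} should be read as a statement about orders. For Gaussian channels the constant can be determined. Write $(M,B)=w_0+\Lambda\xi$, where $\xi$ is a standard Gaussian vector and $\Lambda$ is an injective linear map. This allows any mean and any covariance, including singular ones. The received vector $Mf_i+B$ is an affine function of $\xi$. Let $\Pi_i$ be the orthogonal projection onto the row space of its linear part, and define
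\begin{equation}
\kappa\coloneqq\max_{|v|\le1}\ \avg|\Pi_iv|^2\in[0,1].
\end{equation}
If $M$ and $B$ are independent, we take $\xi=(\xi_M,\xi_B)$ with one block for each. We then let $\kappa^\circ\le\kappa$ be the same maximum over vectors $v=(v_M,0)$.

\begin{theorem}
\label{thm:gauss}
If $P_{ch}$ is Gaussian, then $J\le\kappa\Gamma$. Consequently, under Assumption~\ref{as:loss}, with probability at least $1-\epsilon$ over $S$,
\begin{equation}
\label{eq:gauss}
\Delta\le\sqrt{2\sigma_0^2\,\E[\kappa\Gamma]}+\mathcal G .
\end{equation}
With fresh noise, $\kappa$ can be replaced by $\kappa^\circ$. For every Gaussian channel and every set of features, $\kappa$ and $\kappa^\circ$ are the smallest constants for which the respective inequalities for $J$ hold for all $P_{\tw}$.
\end{theorem}

In Theorems~\ref{thm:main} and~\ref{thm:gauss}, the coefficient is averaged over the posterior together with the divergence. For bounded losses, the two can be averaged separately.

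\begin{corollary}
\label{cor:bounded}
Let the loss take values in $[0,1]$, and take $\sigma=1/2$ in $\mathcal G$. With probability at least $1-\epsilon$ over $S$, the following hold simultaneously for all learning algorithms. Under Assumption~\ref{as:channel},
\begin{equation}
\Delta\le\sqrt{\tfrac C2\,\E\theta\;\E\Gamma_M}+\sqrt{2\,\E\Gamma_B}+\mathcal G .
\end{equation}
If $P_{ch}$ is Gaussian, then
\begin{equation}
\label{eq:bounded}
\Delta\le\sqrt{\tfrac12\,\E\kappa\,\big(I_S+D(P_{art}\|P_{ch})\big)}+\mathcal G ,
\end{equation}
and $\kappa$ can be replaced by $\kappa^\circ$ if the noise is fresh.
\end{corollary}

\section{Channel-aware Training Objective}
As in \cite{source}, the bound can serve as a regularizer with a weight $\eta>0$. For a Gaussian channel and a loss in $[0,1]$, \eqref{eq:bounded} gives the objective
\begin{equation}
\begin{split}
&\E_{P_{W|S}}[\hat L(W,S)]+\eta\,\mathcal G\\
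&\qquad+\eta\sqrt{\tfrac12\,\E\kappa\,\big(I_S+D(P_{art}\|P_{ch})\big)} .
\end{split}
\end{equation}
For $\eta=1$, it bounds the inference risk with probability at least $1-\epsilon$. The algorithm can now reduce the channel penalty by spreading the features over many directions, as well as by storing less information. The coefficient has a closed form in two standard cases, both with independent white noise of variance $\sigma_b^2$.

\emph{Full fading matrix.} Let the entries of $M$ be independent Gaussians of variance $\sigma_m^2$. View $\xi$ as a $d\times(d+1)$ matrix and put $u_i=(a_i,1)/\sqrt{1+|a_i|^2}$. Then $\Pi_i\xi=\xi u_iu_i^\top$, so
\begin{equation}
\label{eq:mimo}
\kappa=\Big\|\avg u_iu_i^\top\Big\|,\quad
\kappa^\circ=\Big\|\avg\frac{a_ia_i^\top}{1+|a_i|^2}\Big\| .
\end{equation}
If \eqref{eq:rank} holds with $|a_i|^2=\rho$ for all $i$, then $\kappa^\circ<1/r$ at every SNR, and $\kappa\le\kappa^\circ+1/(1+\rho)$. For example, with fresh noise and $r=64$, Theorem~\ref{thm:gauss} divides the channel term of \eqref{eq:old} by more than $8$.

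\emph{Diagonal fading.} For the channel simulated in \cite{source}, $M$ is diagonal with independent Gaussian gains of variance $\sigma_m^2$. Applying \eqref{eq:mimo} to each coordinate gives
\[
\kappa^\circ=\max_k\ \avg\frac{a_{ik}^2}{1+a_{ik}^2}.
\]
This is at most the largest fraction of inputs on which any one transmitted neuron is nonzero. Here the gain comes from sparse activations or weak fading. A large gain also needs fresh noise, since $\kappa\ge1/2$ for this channel.

\section{Tightness}
\label{sec:tight}
We assess the bounds on explicit systems rather than by simulation. Each system below has a finitely supported $P_Z$, a fixed transmitter, and a bounded loss of the form \eqref{eq:loss} that satisfies Assumption~\ref{as:loss} with the prescribed $\sigma_0$. Its channel satisfies Assumption~\ref{as:channel}. Neither the algorithm nor $\Delta$ depends on $S$ or $n$. With $Q_{\tW}=P_{\tW|S}$ we thus have $\mathcal G\to0$, so the channel term must account for all of $\Delta$. Limits are almost sure as $n\to\infty$.

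\begin{theorem}
\label{thm:lower}
Let $d\ge2$, $r\in\{1,\dots,d\}$ and $\rho,\sigma_0>0$.

(a) For all $I_0,D_0\ge0$ and $\alpha>0$, there is a system with Gaussian fading such that $I_S\le I_0$, $D(P_{art}\|P_{ch})=D_0$, $\kappa\to\kappa_*=\frac{1+\rho/r}{1+\rho}$, and
\begin{equation}
\label{eq:lowergauss}
\Delta\ge\sqrt{2\sigma_0^2\kappa_*\Big(D_0+\frac{d-1}{d+2I_0}\,I_0\Big)}-\alpha .
\end{equation}
The same holds with fresh noise and $\kappa^\circ\to\kappa_*=\frac{\rho}{r(1+\rho)}$.

(b) There is a universal $c>0$ such that, for every $\Gamma_0\in(0,d]$, some system with fresh noise has $\E\Gamma\le\Gamma_0$, satisfies \eqref{eq:rank} in the limit, and obeys
\begin{equation}
\label{eq:lower}
\Delta\ge c\,\sigma_0\sqrt{\min\Big\{1,\frac{\rho(1+\rho)}r\Big\}\,\Gamma_0}\,.
\end{equation}
The system can be chosen with $P_{art}=P_{ch}$, or alternatively with $I_S=0$.
\end{theorem}

By part (a), the channel term of \eqref{eq:gauss} has the best possible constant for mismatch. It is also attained up to a factor $1-o(1)$ for stored information when $d\to\infty$ and $I_0=o(d)$. By part (b), \eqref{eq:headline} is optimal up to a universal constant for each of the two causes of degradation.

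The factor $\rho^2$ has no Gaussian counterpart. It arises for lattice-valued fading, where a receiver can reduce its input modulo the lattice and so make diverse features measure the same direction of $M$. With white features and fresh noise, the multiplier therefore vanishes uniformly over the fading laws of Assumption~\ref{as:channel} exactly when $\rho=o(\sqrt d)$.

\section{Conclusion}
We strengthened the main theorem of \cite{source} by measuring channel information where the network observes it. For all independent sub-Gaussian fading laws, the fading part of the information and mismatch is multiplied by a coefficient of order $\min\{1,\rho(1+\rho)/r\}$, and this order is optimal. For Gaussian channels, the exact coefficient is an eigenvalue computed from the training features. The optimality statements concern the channel term, and the data term is the standard PAC-Bayesian one. Reducing $C$ and testing the training objective experimentally are left open.

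\appendices

\section{Donsker--Varadhan and Gaussian Inequalities}
We collect the known results used below. Let $\gamma$ be the standard Gaussian law in the relevant dimension, and let $\Wd$ be the quadratic Wasserstein distance. For a random vector $X$, put $\|X\|_2=(\E|X|^2)^{1/2}$.

\begin{lemma}[Donsker--Varadhan]
\label{lem:DV}
If $D(P\|Q)$ and $\E_Qe^u$ are finite, then $\E_Pu\le D(P\|Q)+\log\E_Qe^u$. In particular, if $u$ is $s$-sub-Gaussian under $Q$, then
\[
|\E_Pu-\E_Qu|\le\sqrt{2s^2D(P\|Q)} .
\]
\end{lemma}

\begin{lemma}
\label{lem:known}
The following inequalities hold.

(a) (Talagrand \cite{Talagrand}) $\Wd^2(P,\gamma)\le2D(P\|\gamma)$.

(b) (Poincar\'e) $\mathrm{Var}_\gamma(u)\le\E_\gamma|\nabla u|^2$.

(c) (Gaussian maximal correlation) Let $G,N\sim\gamma$ be independent, let $|t|\le1$, and let $u\in L^2(\gamma)$ be vector-valued. Then
\[
\big\|\E[u(tG+\sqrt{1-t^2}N)\mid G]-\E_\gamma u\big\|_2\le|t|\,\|u(G)\|_2 .
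\]

(d) (Peyre \cite{Peyre}) For probability densities $p,q$ on $\R$,
\[
\Wd(p,q)\le2\sup\Big\{\int u\,(p-q):\ \int(u')^2q\le1\Big\}.
\]

(e) (Geometric Brascamp--Lieb \cite{CC,BCLM}) Let $\Pi_i$ be orthogonal projections and $c_i\ge0$, with $\sum_ic_i\Pi_i\preceq\mathbf I$. Writing $\Pi_iP$ for the image of $P$ under $\Pi_i$,
\[
\sum_ic_iD(\Pi_iP\|\Pi_i\gamma)\le D(P\|\gamma).
\]
\end{lemma}

Part (c) holds because the conditional expectation multiplies Hermite polynomials of degree $k$ by $t^k$. Part (e) is often stated for $\sum_ic_i\Pi_i=\mathbf I$. The form above follows by adding the spectral decomposition of $\mathbf I-\sum_ic_i\Pi_i$ and discarding the extra nonnegative terms.

Finally, let $X$ be centered and $s$-sub-Gaussian, and let $N\sim\gamma$ be independent of $X$. For $0\le\lambda<1/(2s^2)$,
\begin{equation}
\label{eq:square}
\E e^{\lambda X^2}=\E e^{\sqrt{2\lambda}XN}\le(1-2\lambda s^2)^{-1/2}.
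\end{equation}

\section{Proof of Theorem \ref{thm:main}}
\label{apx:main}

\subsection{The PAC-Bayesian bound}
Write $\Delta=\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_1&=\E_{P_{W'|S}}[\hat L(W',S)]-\E_{P_{W|S}}[\hat L(W,S)],\\
\Delta_2&=\E_{P_{W'|S}}[L(W')-\hat L(W',S)].
\end{align*}
The term $\Delta_2$ is treated in the standard way \cite{book}. Put $\psi(w,S)=(n-1)(L(w)-\hat L(w,S))^2/(2\sigma^2)$. By \eqref{eq:square}, $\E_Se^{\psi(w,S)}\le\sqrt n$ for each $w$. By Markov's inequality, with probability at least $1-\epsilon$,
\begin{equation}
\label{eq:event}
\E_{w\sim Q_{\tW}\otimes P_{ch}}\,e^{\psi(w,S)}\le\sqrt n/\epsilon .
\end{equation}
We have $D(P_{W'|S}\|Q_{\tW}\otimes P_{ch})=D_S$. On the event \eqref{eq:event}, Lemma~\ref{lem:DV} and Jensen's inequality therefore give $\Delta_2\le\mathcal G$.

Now fix $S$. By \eqref{eq:loss}, $l(W,Z_i)$ is a function of $(\tW,Mf_i+B)$. The law of $\tW$ is the same in training and inference. Hence the divergence between the two laws of this pair is $J_i=\E D(P_{\tW}^{f_i}\|P_{ch}^{f_i})$. Lemma~\ref{lem:DV} and concavity give
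\[
\Delta_1\le\avg\sqrt{2\sigma_0^2J_i}\le\sqrt{2\sigma_0^2\,\E J}.
\]
This proves \eqref{eq:main}. The inequality $J\le\Gamma$ is data processing. It remains to prove \eqref{eq:contraction}.

\subsection{A transport inequality after smoothing}
Inequalities of the following kind are known \cite{mixtures}. We give a direct proof with an explicit constant. It uses a Sobolev comparison as in \cite{NGK} and the sequential coupling of \cite{Marton,Talagrand}.

\begin{lemma}
\label{lem:smooth}
Let $Q$ be a product of $\frac14$-sub-Gaussian laws on $\R^d$, and let $D(P\|Q)<\infty$. There is a coupling of $(X,G)\sim P\otimes\gamma$ and $U\sim Q*\gamma$, depending measurably on $P$, such that
\[
\E|X+G-U|^2\le17\,D(P\|Q).
\]
\end{lemma}

\begin{proof}
First let $d=1$. Translate both laws so that $Q$ is centered. Let $g=dP/dQ$ and $h(u)=u\log u-u+1$, so that $\delta\coloneqq D(P\|Q)=\E_Qh(g)$. Put $\omega(x)=e^{2+x^2}$ and $g_1=\min\{g,\omega\}$. Let $P_1$ be the measure $g_1Q$ with its missing mass placed at the origin. Where $g>\omega$, we have $h(g)\ge g(\log g-1)\ge gx^2$. Thus
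\begin{equation}
\label{eq:trunc}
\Wd^2(P*\gamma,P_1*\gamma)\le\E_Q[(g-g_1)X^2]\le\delta .
\end{equation}

Let $p_1,q,\phi$ be the densities of $P_1*\gamma$, $Q*\gamma$ and $\gamma$. The mass moved to the origin is $-\E_Q(g_1-1)$, so
\[
\frac{p_1-q}{\phi}(y)=\E_Q\big[(g_1-1)(e^{Xy-X^2/2}-1)\big].
\]
The function $y\mapsto e^{xy-x^2/2}-1$ has squared $L^2(\gamma)$ norm $e^{x^2}-1$. Also, $h''\ge1/\omega$ on $(0,\omega]$ and $h$ increases on $[1,\infty)$, so $(g_1-1)^2\le2\omega h(g_1)\le2\omega h(g)$. The Minkowski and Cauchy--Schwarz inequalities, followed by \eqref{eq:square}, give
\begin{align*}
\int\frac{(p_1-q)^2}{\phi}&\le\Big(\E_Q\big[|g_1-1|(e^{X^2}-1)^{1/2}\big]\Big)^2\\
&\le2\delta\,\E_Q\big[\omega(X)(e^{X^2}-1)\big]\\
&\le2e^2\big(2/\sqrt3-1\big)\delta\le2.29\,\delta .
\end{align*}
By Jensen's inequality, $q/\phi\ge e^{-\E_QX^2/2}\ge e^{-1/32}$. If $\int(u')^2q\le1$, Lemma~\ref{lem:known}(b) therefore gives $\mathrm{Var}_\gamma(u)\le e^{1/32}$, and so $(\int u(p_1-q))^2\le2.29\,e^{1/32}\delta$. Lemma~\ref{lem:known}(d) yields $\Wd(p_1,q)\le3.1\sqrt\delta$. Together with \eqref{eq:trunc},
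\[
\Wd^2(P*\gamma,Q*\gamma)\le4.1^2\,\delta\le17\delta .
\]
To obtain the coupling, apply the quantile transport from $Q*\gamma$ to $P*\gamma$ to $U$. Then draw $(X,G)$ from $P\otimes\gamma$ conditioned on $X+G$ being the transported value. Both steps are measurable in $P$.

For general $d$, draw the independent coordinates of $U$ in order. At coordinate $j$, apply the scalar coupling to the conditional law of $X_j$ given $X_{<j}$ under $P$. Then $(X,G)\sim P\otimes\gamma$, and the chain rule sums the costs to at most $17D(P\|Q)$.
\end{proof}

\subsection{The contraction inequality}
The argument combines Lindeberg's replacement method with the known device of absorbing a shift into Gaussian noise (see, e.g., \cite{shifted}). The additional ingredient is the reuse of the noise in Step~1.

Fix $\tw$ with $\Gamma<\infty$, and write $P=P_{\tw}$ and $Q=P_{ch}$. Divide $M$ by $4\sigma_m$ and multiply the received vector by $\sqrt2/\sigma_b$. No divergence changes. Under $Q$, the entries of $M$ are now $\frac14$-sub-Gaussian and $B\sim\mathcal N(0,2\mathbf I_d)$. The $i$-th feature becomes $\sqrt{32}\,a_i$.

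Let $M_k$ be the $k$-th column of $M$ and $Q_k$ its law under $Q$. Let $P_k$ be its conditional law under $P$ given $M_{<k}$. Put
\[
\delta_k=\E D(P_k\|Q_k),\qquad\mu_k=\E_{P_k}M_k-\E_{Q_k}M_k .
\]
The chain rule gives $\sum_k\delta_k=\Gamma_M$. Lemma~\ref{lem:DV}, applied to linear functions, gives $\E|\mu_k|^2\le\delta_k/8$. Let $\mu$ be the matrix with columns $\mu_k$. It is a function of $M$, and its law does not depend on the feature.

In Steps 1--3, fix one rescaled feature $t\in\R^d$. Put
\[
V=\sum_kt_k^2\delta_k,\qquad\mathcal K=\{k:|t_k|\le1\}.
\]

\emph{Step 1: exchanging the columns.}
Starting from $H_0\sim\gamma$, we construct $(M_k,M_k',H_k)$ for $k=1,\dots,d$, maintaining the following property:
\begin{equation}
\label{eq:invariant}
(M_{\le k},H_k)\sim P_{M_{\le k}}\otimes\gamma .
\end{equation}
Every draw uses new independent randomness. Let $\mathcal F_k$ be the $\sigma$-field generated by everything drawn up to step $k$.

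If $k\notin\mathcal K$, draw $M_k\sim P_k$ and set $M_k'=M_k$ and $H_k=H_{k-1}$. This preserves \eqref{eq:invariant}.

If $k\in\mathcal K$, put $c_k=(1-t_k^2)^{1/2}$. Draw $M_k'\sim Q_k$ and $N_k\sim\gamma$ independently of each other and of $\mathcal F_{k-1}$, and set
\[
G_k'=t_kH_{k-1}+c_kN_k,\qquad O_k=c_kH_{k-1}-t_kN_k .
\]
Then $H_{k-1}=t_kG_k'+c_kO_k$. By \eqref{eq:invariant} and rotation invariance, $(M_k',G_k',O_k)\sim Q_k\otimes\gamma\otimes\gamma$ given $M_{<k}$. Apply Lemma~\ref{lem:smooth} to $P_k$ and $Q_k$, and draw $(M_k,G_k)$ from its coupling conditioned on $U=M_k'+G_k'$. This draw depends on the earlier variables only through $(M_{<k},M_k'+G_k')$. Set
\[
H_k=t_kG_k+c_kO_k,\qquad\zeta_k=M_k+G_k-M_k'-G_k' .
\]
Given $M_{<k}$, we have $(M_k,G_k,O_k)\sim P_k\otimes\gamma\otimes\gamma$, so \eqref{eq:invariant} is preserved. Moreover,
\begin{equation}
\label{eq:zeta}
\E[\zeta_k\mid M_{<k}]=\mu_k,\qquad\E|\zeta_k|^2\le17\delta_k ,
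\end{equation}
and $H_k+t_kM_k=H_{k-1}+t_kM_k'+t_k\zeta_k$. Summing over all steps gives
\begin{equation}
\label{eq:telescope}
Mt+H_d=M't+H_0+R,\qquad R\coloneqq\sum_{k\in\mathcal K}t_k\zeta_k .
\end{equation}
Given $\mathcal F_{k-1}$, the law of $M_k'$ is $Q_k$ if $k\in\mathcal K$ and $P_k$ otherwise. The chain rule and convexity of the divergence give
\begin{equation}
\label{eq:large}
D\big(\mathrm{law}(H_0,M')\,\|\,\gamma\otimes Q_M\big)\le\sum_{k\notin\mathcal K}\delta_k\le V .
\end{equation}

\emph{Step 2: bounding $R$.}
For $k\in\mathcal K$, let $\nu_k=\E[\zeta_k\mid\mathcal F_{k-1}]$. By construction, $\E[\zeta_k\mid\mathcal F_{k-1},N_k]$ is a function $u(M_{<k},G_k')$. Hence $\nu_k$ is the average of $u(M_{<k},t_kH_{k-1}+c_kN_k)$ over $N_k$. Given $M_{<k}$, we have $H_{k-1}\sim\gamma$, and $u(M_{<k},\cdot)$ has $\gamma$-mean $\mu_k$. Lemma~\ref{lem:known}(c) and \eqref{eq:zeta} give
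\[
\|\nu_k-\mu_k\|_2\le|t_k|\sqrt{17\delta_k}.
\]
Now decompose
\begin{align*}
R={}&\sum_{k\in\mathcal K}t_k(\zeta_k-\nu_k)+\mu t\\
&+\sum_{k\in\mathcal K}t_k(\nu_k-\mu_k)-\sum_{k\notin\mathcal K}t_k\mu_k .
\end{align*}
The first sum consists of martingale differences, so its $L^2$ norm is at most $\sqrt{17V}$. Each summand on the second line has $L^2$ norm at most $t_k^2\sqrt{17\delta_k}$; for $k\notin\mathcal K$ this uses $|t_k|\le t_k^2$. By Cauchy--Schwarz, $\sum_kt_k^2\sqrt{\delta_k}\le|t|\sqrt V$. Therefore
\begin{equation}
\label{eq:R}
\|R\|_2\le(1+|t|)\sqrt{17V}+\|\mu t\|_2 .
\end{equation}

\emph{Step 3: absorbing $R$ into the noise.}
Under $Q$, write $B=B_1+B_2$ with independent $B_1,B_2\sim\gamma$. Extend $P$ to $(M,B_1,B_2)$ by using the same conditional law of $(B_1,B_2)$ given $(M,B)$. The chain rule gives $\Gamma_B=D_1+D_2$, where
\[
D_1=\E D(P_{B_1|M}\|\gamma),\qquad D_2=\E D(P_{B_2|M,B_1}\|\gamma).
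\]
By \eqref{eq:invariant} and Lemma~\ref{lem:known}(a), we can draw $B_1$ given $(M,H_d)$ so that $(M,B_1)$ has its law under $P$ and $\E|B_1-H_d|^2\le2D_1$. Then draw $B_2\sim P_{B_2|M,B_1}$. Put $R'=R+B_1-H_d$. By \eqref{eq:telescope},
\begin{equation}
\label{eq:identity}
Mt+B_1+B_2=M't+H_0+(B_2+R').
\end{equation}
The left side has law $P^t$. The right side would have law $Q^t$ if $(H_0,M',B_2+R')$ had law $\gamma\otimes Q_M\otimes\gamma$.

Let $\pi$ be a law with mean $m$, and let $\pi_v$ be its translate by $v$. Since $|m|^2\le2D(\pi\|\gamma)$ by Lemma~\ref{lem:DV},
\begin{align*}
D(\pi_v\|\gamma)&=D(\pi\|\gamma)+\langle m,v\rangle+|v|^2/2\\
&\le\big(\sqrt{D(\pi\|\gamma)}+|v|/\sqrt2\big)^2 .
\end{align*}
Apply this to $B_2$ and $v=R'$, conditionally on everything drawn before $B_2$. Data processing in \eqref{eq:identity}, the chain rule, convexity, \eqref{eq:large} and Minkowski's inequality then give
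\begin{align}
D(P^t\|Q^t)&\le V+\big(\sqrt{D_2}+\sqrt{D_1}+\|R\|_2/\sqrt2\big)^2\notag\\
&\le V+4\Gamma_B+\|R\|_2^2 .\label{eq:one}
\end{align}

\emph{Step 4: averaging over the features.}
Let $V_i$ and $R_i$ correspond to $t=\sqrt{32}\,a_i$. The diagonal entries of a matrix are bounded by its operator norm, so
\[
\avg(1+|a_i|^2)V_i\le32\,\theta\,\Gamma_M .
\]
Since $\|\frac1n\sum_ia_ia_i^\top\|\le\theta$, we also have
\[
\avg32\,\E|\mu a_i|^2\le32\,\theta\sum_k\E|\mu_k|^2\le4\,\theta\,\Gamma_M .
\]
Use $(1+\sqrt{32}|a_i|)^2\le33(1+|a_i|^2)$ in \eqref{eq:R}. Minkowski's inequality gives
\[
\avg\|R_i\|_2^2\le\big(\sqrt{17\cdot33\cdot32}+2\big)^2\theta\,\Gamma_M\le136^2\,\theta\,\Gamma_M .
\]
Averaging \eqref{eq:one} yields $J\le(32+136^2)\theta\Gamma_M+4\Gamma_B$. As $32+136^2<2\cdot10^4$, this proves \eqref{eq:contraction}. \qed

\section{Proof of Theorem \ref{thm:gauss}}
Fix $\tw$ with $\Gamma<\infty$. Then $P_{\tw}$ corresponds to a law $P$ of $\xi$ with $D(P\|\gamma)=\Gamma$. The vector $Mf_i+B$ is a one-to-one affine function of $\Pi_i\xi$, so
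\[
J=\avg D(\Pi_iP\|\Pi_i\gamma).
\]
If $\kappa=0$, all projections vanish and $J=0$. Otherwise, Lemma~\ref{lem:known}(e) with $c_i=1/(n\kappa)$ gives $J\le\kappa\Gamma$. Then \eqref{eq:gauss} follows from \eqref{eq:main}.

With fresh noise, $P=P_{\xi_M}\otimes\gamma$. Replace $\xi_B$ by $m$ independent copies, which leaves the total divergence equal to $\Gamma$. Let $\Pi_{ij}$ act as $\Pi_i$ on $\xi_M$ and the $j$-th copy, and as zero on the other copies. The average divergence over these $nm$ projections is still $J$. For $v=(v_M,v_1,\dots,v_m)$, the Minkowski and Cauchy--Schwarz inequalities give
\begin{align*}
\frac1{nm}\sum_{i,j}|\Pi_{ij}v|^2&\le\Big(\sqrt{\kappa^\circ}\,|v_M|+\Big(\frac1m\sum_j|v_j|^2\Big)^{1/2}\Big)^2\\
&\le(\kappa^\circ+1/m)\,|v|^2 .
\end{align*}
Hence $J\le(\kappa^\circ+1/m)\Gamma$, and we let $m\to\infty$.

Finally, $P=\mathcal N(v,\mathbf I)$ has $\Gamma=|v|^2/2$ and $J=\frac1{2n}\sum_i|\Pi_iv|^2$. Choosing $v$ as a maximizer in the definition of $\kappa$ or $\kappa^\circ$ gives equality. \qed

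\section{Proof of Corollary \ref{cor:bounded}}
\label{apx:cor}
A loss in $[0,1]$ is $\frac12$-sub-Gaussian under every law. We may therefore apply Lemma~\ref{lem:DV} for each $\tw$ separately, which gives $\Delta_1\le\E\sqrt{J/2}$. Insert $\sqrt J\le\sqrt{C\theta\Gamma_M}+2\sqrt{\Gamma_B}$, or $J\le\kappa\Gamma$, or $J\le\kappa^\circ\Gamma$, and apply Cauchy--Schwarz under $P_{\tW|S}$. The event \eqref{eq:event}, on which $\Delta_2\le\mathcal G$, does not depend on the algorithm. \qed

\section{Proof of Theorem \ref{thm:lower}}
In both parts $\sigma_m=\sigma_b=1$. The losses are bounded, so they are sub-Gaussian under $P_Z$ with a constant independent of $w$ and $n$. Empirical feature moments converge by the law of large numbers.

\subsection{Gaussian fading}
Let $x$ be uniform on $\{1,\dots,r\}$ and $f(x)=\sqrt\rho\,e_x$, where $e_x$ is a standard basis vector. Under $P_{ch}$, let $\Xi=[M,B]$ have i.i.d.\ standard Gaussian entries. Then $Y=\sqrt{1+\rho}\,\Xi u_x$ with $u_x=(\sqrt\rho\,e_x,1)/\sqrt{1+\rho}$. The Gram matrix of the $u_x$ is $(\rho\mathbf I+\mathbf 1\mathbf 1^\top)/(1+\rho)$, so \eqref{eq:mimo} gives the stated limits of $\kappa$ and $\kappa^\circ$.

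Let $e\in\R^{d+1}$ be the unit vector along $\sum_xu_x$ in the first case, and along $(\sum_xe_x,0)$ in the fresh-noise case. In both cases, $\langle e,u_x\rangle=\sqrt{\kappa_*}$ for every $x$.

Put $\beta^2=1-\exp(-2I_0/d)$ and choose $v_0\in\R^d$ with $|v_0|^2=2D_0$. With independent $N,N'\sim\gamma$, define the training law by
\[
v=v_0+\beta N,\qquad\Xi e=v+\sqrt{1-\beta^2}\,N' .
\]
The component $\Xi(\mathbf I-ee^\top)$ is independent of $(N,N')$ and keeps its law under $P_{ch}$. The receiver weight is $\hat v=v/|v|$, or any fixed unit vector if $v=0$. The algorithm draws it from its conditional law given $\Xi$. Since $\Xi e\sim\mathcal N(v_0,\mathbf I)$, we have $D(P_{art}\|P_{ch})=D_0$. Also $I_S\le-\frac d2\log(1-\beta^2)=I_0$. In the second case the last coordinate of $e$ is zero, so the noise is fresh.

Let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$, and take
\[
l=\tau-\big[\sigma_0\langle\hat v,Y\rangle/\sqrt{1+\rho}\big]_\tau .
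\]
In inference, the argument of the clipping is $\mathcal N(0,\sigma_0^2)$. The clipped variable is symmetric and no larger in absolute value, so $l$ has mean $\tau$ and is $\sigma_0$-sub-Gaussian. In training, the law of the argument does not depend on $x$, and its mean is $\sigma_0\sqrt{\kappa_*}\,\E|v|$. Hence $\Delta$ tends to this mean as $\tau\to\infty$. Lemma~\ref{lem:known}(b) gives $\mathrm{Var}|v|\le\beta^2$, and $\beta^2\ge2I_0/(d+2I_0)$. Therefore
\[
(\E|v|)^2\ge2D_0+(d-1)\beta^2\ge2\Big(D_0+\frac{d-1}{d+2I_0}I_0\Big).
\]
Taking $\tau$ large proves \eqref{eq:lowergauss}.

\subsection{Binary fading}
Put $s=\lfloor\min\{\rho/(4\pi^2),\sqrt r/(4\pi)\}\rfloor$. If $s=0$, then either $\rho<4\pi^2$, or $\rho\ge4\pi^2$ and $r<16\pi^2$. In both cases,
\[
\min\Big\{1,\frac{\rho(1+\rho)}r\Big\}\le(1+4\pi^2)^2\,\frac{\rho}{r(1+\rho)} .
\]
Then \eqref{eq:lower} follows from the fresh-noise system of part (a), with $(I_0,D_0)$ equal to $(\Gamma_0,0)$ or $(0,\Gamma_0)$ and $\alpha$ small. Here we use $(d-1)/(d+2\Gamma_0)\ge1/6$.

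Now suppose $s\ge1$. Under $P_{ch}$, let the entries of $M$ be independent uniform signs. Let $x$ be a uniform $s$-element subset of $[r]=\{1,\dots,r\}$, and set
\[
f(x)=2\pi\mathbf 1_x-b\,\mathbf 1_{[r]},\qquad b=2\pi s/r ,
\]
where $\mathbf 1_x\in\R^d$ is the indicator vector of $x$. Then $f(x)$ is orthogonal to $\mathbf 1_{[r]}$, and $|f(x)|^2=4\pi^2s(1-s/r)\le\rho$. By permutation symmetry,
\[
\|\E ff^\top\|=\frac{|f|^2}{r-1}\le\frac{4\pi^2s}{r}\le\frac\rho r .
\]
Thus \eqref{eq:rank} holds in the limit. Let $T_j=\sum_{k\le r}M_{jk}$. Since $M$ has integer entries, every input $x$ satisfies
\begin{equation}
\label{eq:mod}
Y_j\equiv B_j-bT_j\pmod{2\pi}.
\end{equation}

Put $b_0=1/(2\sqrt r)\ge b$ and $\beta=\sqrt{\Gamma_0/d}\le1$. The receiver has weights $v\in\{\pm1\}^d$. In training, given $v$, let the rows of $M$ be independent, with row $j$ having density $1+\beta v_j\sin(b_0T_j)$ relative to the uniform law. This is a probability density because $T_j$ is symmetric. Let the noise be fresh. Bounding each row's KL divergence by its $\chi^2$ divergence gives $\Gamma\le d\beta^2=\Gamma_0$. If $v$ is uniform, then $P_{art}=P_{ch}$. If $v$ is constant, then $I_S=0$. Take
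\[
l=\sigma_0\sqrt d+\frac{\sigma_0}{\sqrt d}\sum_{j=1}^dv_j\sin Y_j\ \ge0 .
\]
In inference, given $v$, the summands are independent, centered and in $[-1,1]$. By Hoeffding's lemma, $l$ is $\sigma_0$-sub-Gaussian with mean $\sigma_0\sqrt d$. By \eqref{eq:mod}, averaging $\sin Y_j$ over the noise gives $-\exp(-\frac12)\sin(bT_j)$. Hence, for every $S$,
\[
\Delta=\sigma_0\sqrt{\Gamma_0}\,\exp(-\tfrac12)\,\E[\sin(b_0T)\sin(bT)],
\]
where $T$ is a sum of $r$ independent uniform signs. For $0\le u\le1/\sqrt r$, we have $\cos^{r-1}u\ge1/2$ and $\sin u\ge u/2$. Therefore
\begin{align*}
&\E[\sin(b_0T)\sin(bT)]\\
&\quad=\tfrac12\big(\cos^r(b_0-b)-\cos^r(b_0+b)\big)\\
&\quad=\frac r2\int_{b_0-b}^{b_0+b}\cos^{r-1}u\,\sin u\,du\ \ge\ \frac{rb_0b}4=\frac{b\sqrt r}8 .
\end{align*}
Since $s\ge1$, it is at least half the minimum that defines it. This gives $b\sqrt r\ge\min\{1,\rho/\sqrt r\}/(4\pi)$. Finally, $\rho\ge1$ implies $\rho^2\ge\rho(1+\rho)/2$, and \eqref{eq:lower} follows. \qed

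\end{document}
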